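# Smoothed Kernel Actor-Critic for Reinforcement Learning with Quadratic Loss under State Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel actor-critic (AC) methods often have to learn and act from perturbed states. For perturbations of radius $\varepsilon$, Li et al. (2025) bound the optimality gap by three terms: an approximation floor, a term linear in $\varepsilon$, and a term that decays no faster than $N^{-1/4}$ in the number $N$ of samples. We show that the linear term can be made quadratic. We propose *Smoothed Kernel-Embedding Actor-Critic (SKEAC)*, whose Actor adds Gaussian noise to its observations and whose Critic regresses differences of returns on differences of kernel mean embeddings. Suppose that the advantages lie in a Gaussian reproducing kernel Hilbert space (RKHS), up to functions of the state, and that the initial distribution is regular and covers an optimal policy. Then SKEAC attains a gap of $\widetilde O(\varepsilon^2+N^{-1/2})$ with no floor, in polynomial time for fixed dimension. The adversary may depend on the history and may change between training and deployment. No margin, concavity, mixing or Fisher condition is needed. We prove that both exponents are optimal, and that every method based on isolated one-step transitions loses $\Omega(\varepsilon)$. For Gaussian actors, an exhaustive search attains the same exponents, above the error of the policy class, with no assumption on the dynamics.

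## 1. Introduction

Actor-critic algorithms (Konda & Tsitsiklis, 1999) improve a policy, the Actor, with the help of a learned value estimate, the Critic. Placing them in an RKHS gives nonparametric models for continuous control (Lever & Stafford, 2015). In such tasks the state comes from sensors, so a guarantee should account for observation errors both during and after training.

Li et al. (2025) address this problem with RSA2C, a kernel AC method whose Gaussian Actor uses a Mahalanobis kernel weighted by Shapley (SHAP) attributions. Write $H=1/(1-\gamma)$. Their main result, Theorem 4.10, states that after $T_{\rm it}$ iterations

$$
\mathbb E\big[J(\pi^\star)-J(\tilde\pi)\big]\le H\zeta_{\rm a}+C_1\mathcal B_k(\varepsilon)+O\big(H\,T_{\rm it}^{-1/4}\log^2T_{\rm it}\big). \tag{1}
$$

Here $\tilde\pi$ is the perturbed policy, $\zeta_{\rm a}$ is the compatible approximation error, and $\mathcal B_k(\varepsilon)$ has order $\varepsilon$. A compatible Critic is affine in the action, so a larger dictionary does not in general remove $\zeta_{\rm a}$.

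The linear term comes from bounding how far a perturbation moves the action distribution. Near an optimal policy this is wasteful, because a small perturbation mostly exchanges actions of almost equal value.

Two obstacles make this observation hard to use. The first concerns *control*: an optimal policy can be discontinuous, and near-ties between actions can be frequent. The second concerns *estimation*: perturbed inputs bias a fitted value function by order $\varepsilon$, which is much more than the accuracy we want. This leads to the question of *whether an efficient kernel AC method that sees only perturbed states can lose less than order $\varepsilon$, and what the smallest possible loss is.*

### 1.1 Contribution

We answer this question up to logarithmic factors, for fixed problem constants.

**(i) Relative stability.** Smoothing the observations lets the adversary change the optimality gap only by a small *fraction of that gap* (Theorem 4.4). The smoothing itself has a second-order cost, even for discontinuous policies (Theorem 4.5).

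**(ii) Global convergence under state perturbations.** SKEAC tolerates such relative errors. Its gap is $\widetilde O(\zeta+\varepsilon^2+N^{-1/2})$, where $\zeta$ is the approximation error of its Critic (Theorem 4.6). For advantages in a Gaussian RKHS the floor disappears (Corollary 4.7).

**(iii) Gaussian actors on arbitrary MDPs.** Result (ii) uses different assumptions from (1). For the policy class of RSA2C, we also obtain the terms $\varepsilon^2$ and $\widetilde O(N^{-1/2})$ with no assumption on the dynamics, at a higher computational cost (Theorem 4.8).

**(iv) Lower bounds.** Both exponents in (ii) are optimal. Methods restricted to isolated one-step transitions cannot improve on order $\varepsilon$ (Theorem 5.1).

### 1.2 Related Works

**State-adversarial RL.** Zhang et al. (2020) bound the loss of a fixed policy by the total variation distance between its clean and perturbed action distributions. The linear term in (1) comes from that bound. Kumar et al. (2022) and Wu et al. (2022) certify the return of a given policy by adding Gaussian noise to its observations, following the link to differential privacy made by Lecuyer et al. (2019). The change of measure in Theorem 4.4 belongs to this line of work. We apply it to the regret instead of the return, bound the cost of the noise, and use it during training. Guo et al. (2023) learn linear bandits from contexts with stochastic errors. Quadratic sensitivity to model error is known for linear-quadratic control (Mania et al., 2019). We know of no earlier learning guarantee for general continuous MDPs that is quadratic in an adversarial observation error.

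**RKHS-based RL and global AC rates.** Zou et al. (2025) combine kernel temporal-difference (TD) learning with natural policy gradient. Their error is $O(k^{-1/2})$ after $k$ iterations, with batches that grow at least linearly in $k$. Naskar et al. (2026) show that, for bounded scores, uniform Fisher non-degeneracy and mean-square compatibility put every policy within the approximation floor. Under other conditions they reach $\widetilde O(N^{-1/2})$ above a floor. Both works observe exact states. The exponent $1/2$ is therefore known for $\varepsilon=0$. Our contribution is to attain it together with the optimal dependence on $\varepsilon$.

**Policy search and misspecified bandits.** Our outer loop is policy search by dynamic programming (Bagnell et al., 2003). Errors proportional to the gap were studied for linear bandits by C. Liu et al. (2023) and H. Liu et al. (2024). There they are assumed, whereas here smoothing produces them. Our inner loop uses the $\ell_1$ confidence sets of Dani et al. (2008) and uncertainty weights similar to those of He et al. (2022).

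## 2. Preliminaries

### 2.1 Markov Decision Process

The MDP has a closed convex state space $\mathcal S\subseteq\mathbb R^d$, an action space $\mathcal A\subseteq\mathbb R^m$, a transition kernel $\mathcal T$, rewards $r(s,a)\in[0,1]$, a discount $\gamma\in(0,1)$, and an initial distribution $\rho_0$. All maps are assumed measurable.

For a possibly time-dependent Markov policy $\pi$, let $V^\pi$ be its value function. Let $Q^\pi(s,a)$ be the value of playing $a$ at $s$ and then starting $\pi$. Put $J(\pi)=\mathbb E_{\rho_0}V^\pi$.

We assume that some stationary policy $\pi^\star$ is optimal from every state. Its value functions are $V^\star$ and $Q^\star$, and its state transition operator is $P^\star$. Its state distribution at time $t$ is $\rho_t^\star$, and $d_\gamma^\star=(1-\gamma)\sum_t\gamma^t\rho_t^\star$.

### 2.2 State Perturbations and Smoothing

The agent sees only $\tilde s_t\in\mathcal S$, where $\|\tilde s_t-s_t\|\le\varepsilon$. Rewards and transitions are generated by the true state. The agent may restart from $\rho_0$ at any time, and each observation counts as one sample.

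The adversary knows the MDP, the algorithm, the current state and the entire past. It does not know future random draws. This includes the deterministic Markovian adversaries of Li et al. (2025). We write $J_b(\pi)$ for the return against an adversary $b$, and

$$\Delta_b(\pi)=J(\pi^\star)-J_b(\pi).$$

The subscript $0$ means that there is no perturbation. The benchmark $\pi^\star$ always sees exact states.

A *rule* is a map $u:\mathcal S\to\mathcal A$. A *$\sigma$-smoothed policy* is a sequence of rules $(u_t)_{t\ge0}$ that plays

$$a_t=u_t(z_t),\qquad z_t=\Pi(\tilde s_t+\xi_t),\qquad \xi_t\sim\mathcal N(0,\sigma^2I_d). \tag{2}$$

Here $\Pi$ is the Euclidean projection onto $\mathcal S$, and each $\xi_t$ is drawn afresh after $\tilde s_t$ is revealed. The policy $u\oplus\pi$ uses the rule $u$ once and then starts $\pi$.

## 3. Algorithm Design of SKEAC

**Architecture.** The Critic uses a dictionary of $q$ features $\psi:\mathcal S\times\mathcal A\to\mathbb R^q$. For $w\in\mathbb R^q$, let $u_w(s)\in\arg\max_a\langle w,\psi(s,a)\rangle$ be a greedy rule, which we assume to exist. The Actor is a smoothed policy made of greedy rules. Each stage puts one new rule in front of the current policy. The parameters are listed in Appendix A.1.

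> **Algorithm 1: SKEAC**
>
> **Initialize** $\pi_0$ as a policy that always plays one fixed action.
>
> **For** stages $j=1,\dots,M$, set $w_1=0$ and $\Lambda_1=B^{-2}I_q$, and repeat the following for rounds $k=1,2,\dots$
>
> 1. Restart $n$ times and smooth the initial observations as in (2), obtaining $z^1,\dots,z^n$. Define the mean embedding $\hat\mu(u)=\frac1n\sum_i\psi(z^i,u(z^i))$.
> 2. Form the $2q$ probes $v=w_k\pm\beta\Lambda_k^{-1/2}\mathbf e_i$, where $\mathbf e_i$ are the coordinate vectors. Put $x^v=\hat\mu(u_v)-\hat\mu(u_{w_k})$. Let $v_k$ maximize $\|x^v\|_{\Lambda_k^{-1}}$, and set $x_k=x^{v_k}$ and $\tau_k=\|x_k\|_{\Lambda_k^{-1}}$.
> 3. If $\tau_k\le\eta_j$, set $\pi_j=u_{w_k}\oplus\pi_{j-1}$ and end the stage.
> 4. For each $u\in\{u_{v_k},u_{w_k}\}$, run $n$ episodes of $u\oplus\pi_{j-1}$ for $T$ steps, and let $\hat J(u)$ be their average discounted return. Set $y_k=\hat J(u_{v_k})-\hat J(u_{w_k})$.
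> 5. Set $\Lambda_{k+1}=\Lambda_k+x_kx_k^\top/\tau_k^2$, and let $w_{k+1}$ minimize
> $$\mathcal L_{k+1}(w)=\frac{\|w\|^2}{B^2}+\sum_{i\le k}\frac{(y_i-\langle w,x_i\rangle)^2}{\tau_i^2}.$$
>
> **Output** $\hat\pi=\pi_M$.

**Advantage Critic.** The Critic fits only differences between rules. It embeds both rules on the same batch, so the part of the bias that is common to all actions cancels. The remaining bias is proportional to the gaps of the two policies, and it shrinks as they improve. The targets are rollout returns. Theorem 5.1(c) shows why isolated one-step targets would not suffice.

## 4. Theoretical Guarantees

We first state the conditions used by Theorem 4.6. All proofs are in Appendix A.

**Assumption 4.1 (Feature boundedness and smoothness).** We have $\|\psi\|\le1$. There are matrices $\nabla\psi(s,a)$ of operator norm at most $L_1$ such that, for all $s,s'\in\mathcal S$ and $a\in\mathcal A$,
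$$\|\psi(s',a)-\psi(s,a)-\nabla\psi(s,a)(s'-s)\|\le\tfrac12L_2\|s'-s\|^2.$$

**Definition 4.2 (Approximation error).** The Critic has error at most $\zeta$ at radius $B>0$ if the following holds. For every time-dependent Markov policy $\pi$, there are a vector $w^\pi$ with $\|w^\pi\|\le B$ and a function $c^\pi$ of the state such that
$$\mathbb E_{s\sim\rho_0}\sup_a\big|Q^\pi(s,a)-c^\pi(s)-\langle w^\pi,\psi(s,a)\rangle\big|\le\zeta .$$

Since $c^\pi$ is arbitrary, only the advantage has to be approximated. Features that are linear in $a$ give the compatible Critics of RSA2C, but we also allow nonlinear ones.

**Assumption 4.3 (Initial distribution).**

- (a) For all $v\in\mathbb R^d$ and all bounded $g:\mathbb R^d\to\mathbb R$, we have $|\mathbb E_{\rho_0}[g(s+v)-g(s)]|\le\kappa\|v\|\sup|g|$.
- (b) $d_\gamma^\star\le C_\star\rho_0$.

Part (a) holds for densities of bounded variation. For example, the uniform distribution on a box with sides at least $l$ has $\kappa\le2\sqrt d/l$. Part (b) is the usual distribution mismatch condition, and it involves only $\pi^\star$. We put $\Gamma=4\kappa L_1+L_2$.

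The analysis has three steps. We bound the effect of the adversary on a smoothed policy, then the cost of smoothing, and finally the error of learning from perturbed data.

**Step 1: Robustness with perturbation.** This step holds for every MDP.

**Theorem 4.4 (Relative stability).** *Let $\ell\ge1$, $T=\lceil H\ell\rceil$, $\lambda\in(0,1]$ and $\sigma\ge4\varepsilon\sqrt{T\ell}/\lambda$. For every $\sigma$-smoothed policy $\pi$, every adversary $b$, and every $[0,1]$-valued function $X$ of $(s_t,z_t,a_t)_{t<T}$,*
$$|\mathbb E_bX-\mathbb E_0X|\le\lambda\,\mathbb E_0X+e^{-\ell}, \tag{3}$$
$$|\Delta_b(\pi)-\Delta_0(\pi)|\le\lambda\,\Delta_0(\pi)+2H^2e^{-\ell}. \tag{4}$$

**Step 2: Smoothing without perturbation.** Let
$$G_w(s,a)=\max_{a'}\langle w,\psi(s,a')\rangle-\langle w,\psi(s,a)\rangle$$
be the regret of an action according to the Critic $w$.

**Theorem 4.5 (Second-order cost of smoothing).** *Suppose that Assumptions 4.1 and 4.3(a) hold. Let $s\sim\rho_0$ and $z=\Pi(s+\xi)$, with $\xi\sim\mathcal N(0,\sigma^2I_d)$ independent of $s$. For every $\|w\|\le B$ and every rule $u$,*
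$$\big|\mathbb E\,G_w(s,u(z))-\mathbb E\,G_w(z,u(z))\big|\le B\Gamma d\sigma^2 .$$

For $u=u_w$ the second expectation is zero. Acting greedily on a smoothed observation therefore costs $O(\sigma^2)$, however irregular the greedy rule is.

**Step 3: Convergence with perturbation.** The following is our main result.

**Theorem 4.6 (Non-asymptotic convergence of SKEAC).** *Suppose that Assumptions 4.1 and 4.3 hold, and that the Critic has error at most $\zeta$ at radius $B$. For $\delta\in(0,1)$, put $\ell=\lceil\log(4HN^2/\delta)\rceil$ and $C=\lceil H\ell\rceil HC_\star$. Against any training adversary, SKEAC uses at most $N$ samples and, with probability at least $1-\delta$,*
$$
\sup_b\Delta_b(\hat\pi)\le c\,\ell^4\left(Cq\,\zeta+C^3q^3HdB\Gamma\,\varepsilon^2+\frac{Cq^{3/2}H(H+B)}{\sqrt N}\right), \tag{5}
$$
*where $c$ is an absolute constant. If $\rho_t^\star\le C_\star\rho_0$ for every $t$, one may take $C=HC_\star$.*

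We now specialize to the Mahalanobis kernel
$$\mathsf k_{\mathbf W}(\omega,\omega')=\exp\big(-\tfrac12(\omega-\omega')^\top\mathbf W(\omega-\omega')\big)$$
on pairs $\omega=(s,a)$. The matrix $\mathbf W\succ0$ is arbitrary, so it may contain fixed SHAP weights. Let $\mathcal H_{\mathbf W}$ be the RKHS of this kernel.

**Corollary 4.7 (No approximation floor).** *Let $\mathcal S$ and $\mathcal A$ be compact, and suppose that Assumption 4.3 holds. Suppose that every $Q^\pi$ is a function of the state plus an element of $\mathcal H_{\mathbf W}$ of norm at most $B$. With a suitable dictionary, SKEAC satisfies*
$$\sup_b\Delta_b(\hat\pi)=\widetilde O\big(\varepsilon^2+N^{-1/2}\big)$$
*with probability at least $1-\delta$. Here $\widetilde O$ hides problem constants and powers of $\log(1/\delta)$ and $\log(2+\min\{N,1/\varepsilon\})$. For fixed $d$ and $m$, the running time is polynomial in $N$.*

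For example, suppose that
$$r=r_0(s)+r_1(s,a),\qquad \mathcal T(ds'|s,a)=\mathcal T_0(ds'|s)+p(s'|s,a)\,ds',$$
where $\mathcal T_0$ is a Markov kernel, and both $\|r_1\|_{\mathcal H_{\mathbf W}}$ and $\int\|p(s'|\cdot)\|_{\mathcal H_{\mathbf W}}ds'$ are at most $B_0$. The Bellman equation then gives the hypothesis on $Q^\pi$ with $B=HB_0$.

**Gaussian actors.** We return to the policies $\pi_h=\mathcal N(h(\tilde s),\Sigma)$ of Li et al. (2025), with $\Sigma\succ0$ fixed. If $\mathcal A\ne\mathbb R^m$, a fixed map sends sampled actions into $\mathcal A$.

Let $\mathcal G$ be a class of means with $\|h(s)-h(s')\|_{\Sigma^{-1}}\le L\|s-s'\|$. Let $\mathsf N(x)<\infty$ be the size of its smallest $x$-net in the norm $\sup_s\|h(s)\|_{\Sigma^{-1}}$, with centres in $\mathcal G$. Put $\zeta_{\mathcal G}=\inf_{h\in\mathcal G}\Delta_0(\pi_h)$.

**Theorem 4.8 (Gaussian actors on arbitrary MDPs).**

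*(a) Consider two policies that draw $a_t$ from $\mathcal N(\mu_t,\Sigma)$ and $\mathcal N(\mu_t',\Sigma)$. Suppose that the means are functions of the history and that $\|\mu_t-\mu'_t\|_{\Sigma^{-1}}\le\varrho$ on every history. Their optimality gaps $\Delta$ and $\Delta'$ satisfy*
$$\big|\sqrt{\Delta'}-\sqrt\Delta\big|\le H\varrho/\sqrt2 .$$

*(b) For every integer $n\ge1$, there is an algorithm that uses $N=nH\,\mathsf N((2H)^{-1/2})$ samples in expectation and returns $\hat h\in\mathcal G$ with the following property. Against any training adversary, with probability at least $1-\delta$, for all $\varsigma>0$,*
$$
\sup_b\Delta_b(\pi_{\hat h})\le(1+\varsigma)\zeta_{\mathcal G}+\Big(1+\frac1\varsigma\Big)\left(14H^2L^2\varepsilon^2+20H\sqrt{\frac{\log\big(2\mathsf N((Hn)^{-1/2})/\delta\big)}{n}}\right).
$$

Part (a) gives $\Delta'\le2\Delta+H^2\varrho^2$. Li et al. obtain (1) from their unperturbed rate and a bound $\varrho=O(\mathcal B_k(\varepsilon))$ on the shift of the mean. Given those two inputs, part (a) replaces $C_1\mathcal B_k(\varepsilon)$ by $O(H^2\mathcal B_k(\varepsilon)^2)$ for RSA2C itself, while doubling the other terms. None of our theorems depends on those inputs.

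In part (b), take $\mathcal G$ to be the RSA2C means with $q_{\mathsf A}$ centres and with bounded states, coefficients and SHAP weights. This class is a Lipschitz image of a bounded set of dimension $q_{\mathsf A}(d+m)+d$, so the last term is $\widetilde O(N^{-1/2})$. Moreover, whenever (1) holds for iterates in $\mathcal G$, taking $\varepsilon=0$ and $T_{\rm it}\to\infty$ gives $\zeta_{\mathcal G}\le H\zeta_{\rm a}$. Thus both exponents improve, and the floor grows by at most the factor $1+\varsigma$. The search time and the factor $\mathsf N((2H)^{-1/2})$ can be exponential in the dictionary size. SKEAC avoids both costs.

## 5. Lower Bounds

Fix $\kappa\ge1$ and $\varepsilon\in(0,1]$. Let $\mathfrak M$ be the class of MDPs on $\mathcal S=\mathcal A=[-1,1]$ that satisfy the hypotheses of Corollary 4.7 with this $\kappa$ and with $\mathbf W=I$, $B=H$ and $C_\star=2$.

**Theorem 5.1 (Optimality of the exponents).**

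*(a) For some MDP in $\mathfrak M$ and some deterministic Markovian adversary $b$, every policy, including history-dependent ones, has*
$$\Delta_b\ge H\min\{\kappa\varepsilon^2,\varepsilon\}/11 .$$

*(b) Every learner that uses at most $N$ unperturbed samples has $\mathbb E\,\Delta_0(\hat\pi)\ge\gamma/(180\sqrt N)$ on some MDP in $\mathfrak M$.*

*(c) Consider a learner whose data are isolated transitions. For each transition, $s$ is chosen by the learner or drawn from $\rho_0$, the learner chooses $a$, and it receives $r(s,a)$ and the perturbed next state. For some MDP in $\mathfrak M$ and some deterministic Markovian adversary $b$, it has $\mathbb E\,\Delta_b(\hat\pi)\ge\gamma\varepsilon/90$, whatever the sample size.*

Parts (a) and (b), together with Corollary 4.7, show that the minimax gap over $\mathfrak M$ is $\widetilde\Theta(\varepsilon^2+N^{-1/2})$. Taking $\kappa=1/\varepsilon$ in part (a) shows that Assumption 4.3(a) cannot simply be dropped.

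Part (c) covers kernel TD Critics fitted to isolated transitions from a fixed distribution, as in Zou et al. (2025). In the instances used for (c), the law of the reward and the next observation does not depend on the action. A policy gradient built from one-step TD errors therefore has mean zero there, for every fixed Value Critic.

## 6. Conclusion

For kernel MDPs with a regular, covering initial distribution, observation errors of radius $\varepsilon$ cost $\widetilde\Theta(\varepsilon^2)$. This holds even when they are adversarial and present throughout training. SKEAC attains this loss with the optimal sampling exponent and without an approximation floor.

**Limitations.** The lower bounds match the exponents of $\varepsilon$ and $N$. They do not match the powers of $H$, $C_\star$ and $q$ in (5), which are large, so the gain is for small $\varepsilon$. The power of the logarithm in Corollary 4.7 grows with $d+m$. SKEAC is a different algorithm from RSA2C. It needs upper bounds on $\varepsilon,\zeta,B,\kappa$ and $C_\star$, and it returns a time-dependent policy. We report no experiments.

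## A. Proof of Theoretical Guarantees

### A.1 Constants and Notation

With $\ell$ and $C$ as in Theorem 4.6, SKEAC uses the following parameters.

- Rollout length $T=\lceil H\ell\rceil$, so that $\gamma^T\le e^{-\ell}\le\delta/(4HN^2)$.
- Number of stages $M=T\ell$, round limit $K=2q\ell$, and batch size $n=\lfloor N/(3TKM)\rfloor$.
- Probe radius $\beta=\sqrt{qK}$, relative error $\lambda=1/(72\beta C)$, and noise level $\sigma=4\varepsilon\sqrt{T\ell}/\lambda$.
- Additive error $\alpha=2\zeta+B\Gamma d\sigma^2+2(H+B)\sqrt{\ell/n}$, and target gap $E=140\beta C\alpha$.
- Stage targets $E_j=\max\{E,\,2^{1-j/T}H\}$, and thresholds $\eta_j=E_j/(10\beta C)\ge14\alpha$.

If $n=0$, the last term of (5) exceeds $H$ for $c\ge5$, and any policy may be returned. We therefore assume $n\ge1$.

Let $c_t$ be the least constant with $\rho_t^\star\le c_t\rho_0$. Then $c_0=1$. Since $\gamma^t\rho^\star_t\le Hd^\star_\gamma$, we also have $\gamma^tc_t\le HC_\star$. For either choice of $C$ in Theorem 4.6,
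$$1\le\sum_{t<T}\gamma^tc_t\le C. \tag{6}$$

For stage $j$, write $Q=Q^{\pi_{j-1}}$ for the unperturbed action-value function of $\pi_{j-1}$. Write $w^*=w^{\pi_{j-1}}$ for its vector in Definition 4.2. With $s\sim\rho_0$ and $z=\Pi(s+\xi)$, define
$$R_j(u)=\mathbb E\big[\sup_aQ(s,a)-Q(s,u(z))\big],\qquad D_j=J(\pi^\star)-\mathbb E\sup_aQ(s,a).$$
Both quantities are nonnegative, and
$$\Delta_0(u\oplus\pi_{j-1})=D_j+R_j(u). \tag{7}$$
Within a round, put $\hat R(u)=\frac1n\sum_iG_{w^*}(z^i,u(z^i))$.

### A.2 Supporting Lemmas

The two lemmas below assume the hypotheses of Theorem 4.6. They are proved in Appendix A.9.

**Lemma A.1 (Relative accuracy of a round).** *Condition on the history before a round of stage $j$. With probability at least $1-10qe^{-\ell}$, the $2q+1$ greedy rules of the round satisfy*
$$|\hat R(u)-R_j(u)|\le\lambda R_j(u)+2\alpha, \tag{8}$$
*and each rule that is rolled out satisfies*
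$$|J(\pi^\star)-D_j-\hat J(u)-R_j(u)|\le\lambda R_j(u)+\lambda D_j+\alpha. \tag{9}$$

**Lemma A.2 (Accuracy of a stage).** *Every stage ends within $K$ rounds. Condition on the history before stage $j$, and suppose that $D_j\le E_j$. With probability at least $1-10qKe^{-\ell}$, the rule $u$ selected in that stage satisfies $R_j(u)\le E_j/(4C)$.*

### A.3 Proof of Theorem 4.4

The case $\varepsilon=0$ is trivial, so let $\varepsilon>0$. We may condition on the adversary's private randomness. Put $o_t=\tilde s_t+\xi_t$. The displacement $p_t=\tilde s_t-s_t$ is then a function of $(s_0,o_0,a_0,\dots,s_t)$.

Given that history, $o_t$ has law $\mathcal N(s_t+p_t,\sigma^2I)$ under $\mathbb P_b$ and law $\mathcal N(s_t,\sigma^2I)$ under $\mathbb P_0$. All other conditional laws agree. The log-likelihood ratio of the first $T$ steps is therefore
$$Z=\sigma^{-2}\sum_{t<T}\Big(\langle p_t,o_t-s_t\rangle-\tfrac12\|p_t\|^2\Big).$$

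Let $v=T\varepsilon^2/\sigma^2\le\lambda^2/(16\ell)$. Under either measure, $Z$ is within $v/2$ of a martingale whose increments are conditionally Gaussian with variance at most $v/T$. Also $\sqrt{2v\ell}+v/2\le\lambda/2$. The Chernoff bound gives
$$\mathbb P_b(Z>\lambda/2)\le e^{-\ell},\qquad\mathbb P_0(Z<-\lambda/2)\le e^{-\ell}.$$
Hence
$$e^{-\lambda/2}\big(\mathbb E_0X-e^{-\ell}\big)\le\mathbb E_bX\le e^{\lambda/2}\,\mathbb E_0X+e^{-\ell}.$$
Since $|e^{\pm\lambda/2}-1|\le\lambda$, this proves (3).

Now take $X=H^{-2}\sum_{t<T}\gamma^t\big(V^\star(s_t)-Q^\star(s_t,a_t)\big)$, which lies in $[0,1]$. Telescoping the Bellman equation gives
$$\Delta_b(\pi)=H^2\,\mathbb E_bX+\mathbb E_b\Big[\gamma^TV^\star(s_T)-\sum_{t\ge T}\gamma^tr(s_t,a_t)\Big].$$
By optimality of $V^\star$, the last expectation lies in $[0,He^{-\ell}]$. The same identity holds without perturbation, so (3) implies (4). ∎

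### A.4 Proof of Theorem 4.5

**Step 1: First-order terms.** Let $o=s+\xi$. Since $s\in\mathcal S$, we have
$$\|z-s\|\le\|\xi\|,\qquad\|o-z\|\le\|\xi\|\,\mathbf 1\{o\notin\mathcal S\}.$$
Assumption 4.3(a) gives $\mathbb P(o\notin\mathcal S\mid\xi)\le\kappa\|\xi\|$. Thus $\mathbb E\|o-z\|\le\kappa d\sigma^2$.

Let $g:\mathcal S\to\mathbb R^d$ satisfy $\|g\|\le1$. By independence, $\mathbb E\langle g(s),\xi\rangle=0$. For fixed $\xi$, apply Assumption 4.3(a) to the function $x\mapsto\langle g(\Pi x),\xi\rangle$. This gives
$$|\mathbb E_s\langle g(z)-g(s),\xi\rangle|\le\kappa\|\xi\|^2,$$
and hence $|\mathbb E\langle g(z),\xi\rangle|\le\kappa d\sigma^2$. Since $z-s=\xi-(o-z)$,
$$|\mathbb E\langle g(x),z-s\rangle|\le2\kappa d\sigma^2\qquad\text{for both }x=s\text{ and }x=z. \tag{10}$$

**Step 2: Taylor expansion.** Let $f=\langle w,\psi\rangle$ and $x\in\{s,z\}$. Expand $f(\cdot,u(x))$ about $x$, with the action held fixed. The gradient is a function of $x$ alone and has norm at most $BL_1$. By (10) and Assumption 4.1, every rule $u$ satisfies
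$$\big|\mathbb E[f(s,u(x))-f(z,u(x))]\big|\le B\big(2\kappa L_1+\tfrac12L_2\big)d\sigma^2=\tfrac12B\Gamma d\sigma^2. \tag{11}$$

Let $F(s)=\max_af(s,a)$. Then
$$f(s,u_w(z))-f(z,u_w(z))\le F(s)-F(z)\le f(s,u_w(s))-f(z,u_w(s)).$$
Applying (11) to both sides gives $|\mathbb E[F(s)-F(z)]|\le\frac12B\Gamma d\sigma^2$. Since $G_w=F-f$, adding (11) for the rule $u$ with $x=z$ completes the proof. ∎

### A.5 Proof of Theorem 4.6

**Step 1: Samples and failure probability.** A round uses at most $n+2nT\le3nT$ samples. By Lemma A.2, the total is at most $3nTKM\le N$.

Call stage $j$ bad if $D_j\le E_j$ but its selected rule has $R_j(u)>E_j/(4C)$. Since $N\ge6qT^2\ell^2$, the probability that some stage is bad is at most
$$10qKMe^{-\ell}\le N^2e^{-\ell}\le\delta.$$
Assume from now on that no stage is bad.

**Step 2: Error propagation.** We prove by induction that $D_j\le E_j$ for all $j$. For $j\le T$ this holds because $E_j\ge H$.

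Let $g_i=\sup_aQ^{\pi_{i-1}}(\cdot,a)-V^{\pi_i}\ge0$. Then $\mathbb E_{\rho_0}g_i$ is the value of $R_i$ at the rule selected in stage $i$. Comparing the supremum with the action of $\pi^\star$ gives
$$V^\star-V^{\pi_i}-g_i=V^\star-\sup_aQ^{\pi_{i-1}}(\cdot,a)\le\gamma P^\star\big(V^\star-V^{\pi_{i-1}}\big).$$
For $j>T$, iterate this inequality $T$ times to obtain
$$D_j\le\sum_{t=1}^{T-1}\gamma^tc_t\,\mathbb E_{\rho_0}g_{j-t}+\gamma^TH.$$

By the induction hypothesis, $\mathbb E_{\rho_0}g_{j-t}\le E_{j-t}/(4C)\le E_j/(2C)$ for $1\le t<T$. Also $\gamma^TH\le E/2$, because $E\ge280H/\sqrt N$. Using (6) and $c_0=1$,
$$D_j\le\frac{(C-1)E_j}{2C}+\frac{E_j}2=E_j-\frac{E_j}{2C}.$$
This completes the induction. By (7), it also gives $\Delta_0(\pi_j)\le E_j$ for $j>T$.

**Step 3: Final bound.** Since $2^{1-\ell}\le2e^{-\ell/2}\le1/N$, we have $E_M=E$. By (4),
$$\sup_b\Delta_b(\pi_M)\le(1+\lambda)E+2H^2e^{-\ell}\le2E=280\beta C\alpha.$$
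Finally, $\beta=q\sqrt{2\ell}$, $\sigma^2=O(H\ell^3q^2C^2\varepsilon^2)$ and $1/n=O(qH^2\ell^4/N)$, with absolute constants. Substituting these into $280\beta C\alpha$ gives (5). ∎

### A.6 Proof of Corollary 4.7

Replace $N$ by $\min\{N,\lceil\varepsilon^{-4}\rceil\}$. This raises $N^{-1/2}$ by at most $\varepsilon^2$.

For $x=\mathbf W^{1/2}\omega$ and each multi-index $\iota$, put
$$\Psi_\iota(\omega)=e^{-\|x\|^2/2}x^\iota/\sqrt{\iota!}.$$
The exponential series gives $\langle\Psi(\omega),\Psi(\omega')\rangle=\mathsf k_{\mathbf W}(\omega,\omega')$. Hence $\|\Psi\|=1$, and each $f\in\mathcal H_{\mathbf W}$ equals $\langle w,\Psi\rangle$ for some $w$ with $\|w\|=\|f\|_{\mathcal H_{\mathbf W}}$.

Differentiating the kernel shows that the first and second derivatives of $\Psi$ in a direction $v$ have squared norms $v^\top\mathbf Wv$ and $3(v^\top\mathbf Wv)^2$. Every finite set of coordinates of $\Psi$ therefore satisfies Assumption 4.1 with $L_1=\|\mathbf W\|^{1/2}$ and $L_2=\sqrt3\|\mathbf W\|$.

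Let $R$ be the maximum of $\|x\|$ over $\mathcal S\times\mathcal A$, and let $p=\lceil\max\{1,e^2R^2,\log N\}\rceil$. Keep the $q\le p^{d+m}$ coordinates with $|\iota|<p$. The discarded coordinates have squared norm
$$e^{-\|x\|^2}\sum_{i\ge p}\frac{\|x\|^{2i}}{i!}\le\frac{R^{2p}}{p!}\le e^{-p}\le\frac1N .$$

Let $\psi(s,a)$ consist of the kept coordinates, evaluated after rounding $a$ to a fixed $N^{-1/2}$-net of $\mathcal A$. Rounding preserves Assumption 4.1, and Definition 4.2 holds with $\zeta=B(1+L_1)/\sqrt N$. Theorem 4.6 now gives the stated gap.

A greedy action is found by scanning the $O(N^{m/2})$ points of the net. All other operations are linear algebra in dimension $q$, Gaussian sampling, or projection onto $\mathcal S$. ∎

### A.7 Proof of Theorem 4.8

**Part (a).** We use the argument behind the inequality of Glaeser (1963). For $\theta\in\mathbb R$, let $F(\theta)$ be the gap of the policy with means $\mu_t^\theta=\mu_t+\theta(\mu_t'-\mu_t)$. By optimality of $\pi^\star$, we have $F\ge0$ on all of $\mathbb R$. Define
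$$S_t=\sum_{i\le t}(\mu_i'-\mu_i)^\top\Sigma^{-1}(a_i-\mu_i^\theta),\qquad I_t=\sum_{i\le t}\|\mu_i'-\mu_i\|_{\Sigma^{-1}}^2\le(t+1)\varrho^2.$$

Up to time $t$, the likelihood ratio of the parameter $\theta+x$ to the parameter $\theta$ is $\exp(xS_t-x^2I_t/2)$. Under $\theta$, the martingale $S_t$ is sub-Gaussian and satisfies $\mathbb ES_t^2=\mathbb EI_t$. We may therefore differentiate twice under the expectation:
$$\Big|\frac{d^2}{d\theta^2}\mathbb E_\theta\, r(s_t,a_t)\Big|=\Big|\mathbb E_\theta\big[(r(s_t,a_t)-\tfrac12)(S_t^2-I_t)\big]\Big|\le(t+1)\varrho^2.$$

Summing with weights $\gamma^t$ gives $|F''|\le H^2\varrho^2$. Thus
$$0\le F(\theta)\le F(0)+\theta F'(0)+\tfrac12\theta^2H^2\varrho^2\qquad\text{for all }\theta.$$
The quadratic on the right is nonnegative, so $|F'(0)|\le H\varrho\sqrt{2F(0)}$. Taking $\theta=1$ gives $F(1)\le(\sqrt{F(0)}+H\varrho/\sqrt2)^2$. Exchanging the two policies gives the other direction.

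**Part (b).** We share samples between nearby policies by importance weighting, as in Papini et al. (2019), and we use a logarithmic truncation in the manner of Catoni (2012).

*Algorithm.* For each $h_0$ in a smallest $(2H)^{-1/2}$-net of $\mathcal G$, run $n$ episodes of $\pi_{h_0}$. End an episode after each step with probability $1-\gamma$, and call its last time $\tau$. The expected length of an episode is $H$.

Assign each $h$ in a smallest $(Hn)^{-1/2}$-net to its nearest $h_0$. For episode $i$ of that $h_0$, put
$$X_i=r(s_\tau,a_\tau)\prod_{t\le\tau}\frac{\pi_h(a_t|\tilde s_t)}{\pi_{h_0}(a_t|\tilde s_t)}.$$
Let $\theta>0$ satisfy $n\theta^2=\log\big(2\mathsf N((Hn)^{-1/2})/\delta\big)$. Return the element $\hat h$ of the second net that maximizes
$$Y(h)=\frac1{n\theta}\sum_i\log(1+\theta X_i).$$

*Concentration.* Let $\mathbb E_i$ denote expectation given the past before episode $i$. Let $b_i$ be the adversary's strategy in that episode. Then $\mathbb E_iX_i=J_{b_i}(\pi_h)/H$. Each factor in the product has conditional second moment at most $e^{1/(2H)}$. Hence
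$$\mathbb E_iX_i^2\le\sum_{t\ge0}(1-\gamma)\gamma^te^{(t+1)/(2H)}=\frac{1-\gamma}{e^{-1/(2H)}-\gamma}\le2.$$

Since $(1+x)^{-1}\le1-x+x^2$ for $x\ge0$, we obtain
$$\mathbb E_i(1+\theta X_i)\le e^{\theta\mathbb E_iX_i},\qquad\mathbb E_i(1+\theta X_i)^{-1}\le e^{-\theta\mathbb E_iX_i+2\theta^2}.$$
Apply Markov's inequality to the two resulting supermartingales, and take a union bound over the second net. With probability at least $1-\delta$, every $h$ in that net satisfies
$$\Big|Y(h)-\frac1n\sum_i\mathbb E_iX_i\Big|\le3\theta.$$

*Conclusion.* Put $\bar\Delta(h)=\frac1n\sum_i\Delta_{b_i}(\pi_h)$, averaged over the episodes assigned to $h$. On the event above, $\bar\Delta(\hat h)\le\bar\Delta(h)+6H\theta$ for all $h$ in the second net.

By part (a), $\sqrt{\Delta_b(\pi_h)}$ is within $HL\varepsilon/\sqrt2$ of $\sqrt{\Delta_0(\pi_h)}$ for every $b$. The same is then true of $\sqrt{\bar\Delta(h)}$. Part (a) also shows that some $h$ in the second net has $\sqrt{\Delta_0(\pi_h)}\le\sqrt{\zeta_{\mathcal G}}+\sqrt{H/(2n)}$. Therefore, for every $b$,
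$$\sqrt{\Delta_b(\pi_{\hat h})}\le\sqrt{\zeta_{\mathcal G}}+\Big(3HL\varepsilon/\sqrt2+\sqrt{6H\theta}+\sqrt{H/(2n)}\Big).$$
The square of the bracket is at most $14H^2L^2\varepsilon^2+20H\theta$. The claim follows from $(x+y)^2\le(1+\varsigma)x^2+(1+1/\varsigma)y^2$. ∎

### A.8 Proof of Theorem 5.1

Let $\varphi(s,a)=e^{-(s^2+a^2)/2}$, which lies in $[1/e,1]$ on $[-1,1]^2$. By Appendix A.6, the functions $a\varphi$ and $sa\varphi$ have norm at most one in $\mathcal H_I$.

**Part (a).** Let $l=\max\{1/\kappa,\varepsilon\}$. Draw all states independently and uniformly from $[-l,l]$, and let $r=\frac12+\frac12sa\varphi$. This MDP belongs to $\mathfrak M$.

The adversary reports $0$ when $|s|\le\varepsilon$, and reports $s$ otherwise. Given $|s_t|\le\varepsilon$, the state $s_t$ is symmetric and independent of $a_t$. The conditional expected reward is therefore $\frac12$, whereas $\pi^\star$ earns at least $\frac12+|s_t|/(2e)$. On the complementary event the loss is nonnegative. The loss per step is thus at least
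$$\frac{\mathbb E\big[|s_t|\mathbf 1\{|s_t|\le\varepsilon\}\big]}{2e}=\frac{\varepsilon^2}{4el}\ge\frac{\min\{\kappa\varepsilon^2,\varepsilon\}}{11}.$$
Summing with weights $\gamma^t$ proves (a).

**A pair of MDPs for (b) and (c).** Let $\chi:[-1,1]\to[-1,1]$ be odd almost everywhere, with $\mu_\chi=\frac12\int s\chi(s)\,ds>0$. Let $\rho_0$ be uniform on $[-1,1]$, and let $r=(1+s)/2$. For $\nu=\pm1$, let the transition density be
$$\tfrac12\big(1+\nu\,a\varphi(s,a)\chi(s')\big).$$

This density is at most $1$, so $C_\star\le2$. Each $Q^\pi$ is a function of $s$ plus a multiple of $a\varphi$ whose coefficient is at most $H$ in absolute value. Both MDPs therefore belong to $\mathfrak M$.

Because $\chi$ is odd, $|s_t|$ is uniform on $[0,1]$ under every policy. Also $\mathbb Es_{t+1}=\mu_\chi\mathbb E[\nu a_t\varphi(s_t,a_t)]$. The quantity $\nu a\varphi(s,a)$ is maximized at $a=\nu$, and its maximum $\varphi(s,1)$ depends only on $|s|$. Hence every policy, against any adversary, has gap
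$$\frac{\mu_\chi}2\sum_{t\ge0}\gamma^{t+1}\,\mathbb E\big[\varphi(s_t,1)-\nu a_t\varphi(s_t,a_t)\big]\ge\frac{\gamma\mu_\chi}{2e}\,\mathbb P(\nu a_0\le0).$$

Let $\mathrm{TV}$ be the total variation distance between the laws of the training data under the two signs. For at least one sign, $\mathbb P(\nu a_0\le0)\ge(1-\mathrm{TV})/2$. For that sign,
$$\mathbb E\,\Delta_b(\hat\pi)\ge\frac{\gamma\mu_\chi(1-\mathrm{TV})}{4e}. \tag{12}$$

**Part (b).** Take $\chi(s)=\operatorname{sign}(s)/(4\sqrt N)$, so that $\mu_\chi=1/(8\sqrt N)$. For any $(s,a)$, the Kullback–Leibler divergence between the two transition laws is at most their chi-square divergence. This is at most $\frac{16}3\sup\chi^2=1/(3N)$. The chain rule and Pinsker's inequality give $\mathrm{TV}\le\sqrt{1/6}<\frac12$. The right side of (12) is then at least $\gamma/(64e\sqrt N)\ge\gamma/(180\sqrt N)$.

**Part (c).** Divide $[-1,1]$ into $2\lceil1/\varepsilon\rceil$ equal cells. The adversary reports the midpoint of the cell that contains the state. Let $\chi=1$ on the right half of each cell and $\chi=-1$ on the left half. Then
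$$\mu_\chi=\frac1{4\lceil1/\varepsilon\rceil}\ge\frac\varepsilon8.$$

Since $\chi$ integrates to zero on each cell, the reported next state is uniform on the midpoints for all $s$, $a$ and $\nu$. The reward does not depend on $\nu$ either. Thus $\mathrm{TV}=0$, and the right side of (12) is at least $\gamma\varepsilon/(32e)\ge\gamma\varepsilon/90$. ∎

### A.9 Proof of Supporting Facts

#### A.9.1 Proof of Lemma A.1

Let $\bar R(u)=\mathbb E\,G_{w^*}(z,u(z))$, where $z=\Pi(s+\xi)$ is unperturbed. By Definition 4.2, $R_j(u)$ is within $2\zeta$ of $\mathbb E\,G_{w^*}(s,u(z))$. Theorem 4.5 then gives
$$|\bar R(u)-R_j(u)|\le2\zeta+B\Gamma d\sigma^2. \tag{13}$$

The $2q+1$ rules are fixed before the batch is drawn. Each summand of $\hat R(u)$ lies in $[0,2B]$. By (3), its mean given the past is within $\lambda\bar R(u)+2Be^{-\ell}$ of $\bar R(u)$. By the Azuma–Hoeffding inequality, except with probability $2e^{-\ell}$,
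$$|\hat R(u)-\bar R(u)|\le\lambda\bar R(u)+2Be^{-\ell}+B\sqrt{2\ell/n}\le\lambda\bar R(u)+2B\sqrt{\ell/n}.$$
Together with (13), this proves (8).

Each rolled-out rule is fixed before its episodes begin. Each truncated return lies in $[0,H]$, and truncation changes its mean by at most $He^{-\ell}$. By (4) and (7), its mean given the past is within
$$\lambda\big(D_j+R_j(u)\big)+3H^2e^{-\ell}$$
of $J(\pi^\star)-D_j-R_j(u)$. Except with probability $2e^{-\ell}$, the average deviates from the average of these means by at most $H\sqrt{\ell/(2n)}$. Since $3H^2e^{-\ell}+H\sqrt{\ell/(2n)}\le\alpha$, this proves (9).

The total failure probability is at most $2(2q+3)e^{-\ell}\le10qe^{-\ell}$. ∎

#### A.9.2 Proof of Lemma A.2

**Step 1: Termination.** By the matrix determinant lemma, each update doubles $\det\Lambda_k$. An update occurs only when $\tau_k>\eta_j\ge28B/\sqrt n$, and always $\|x_k\|\le2$. After $K$ updates we would have
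$$4^{q\ell}=2^K=\det(B^2\Lambda_{K+1})\le(1+Kn)^q\le(1+N)^q.$$
This contradicts $e^\ell\ge4N^2$. So the stage ends within $K$ rounds.

By Lemma A.1, the bounds (8) and (9) hold in all rounds with probability at least $1-10qKe^{-\ell}$. We work on this event. We show by induction that every update satisfies
$$|y_k-\langle w^*,x_k\rangle|\le\tau_k. \tag{14}$$

**Step 2: Confidence set.** Suppose that (14) holds in all rounds before round $k$. Since $w_k$ minimizes the nonnegative quadratic $\mathcal L_k$, whose Hessian is $2\Lambda_k$,
$$\|w^*-w_k\|_{\Lambda_k}^2=\mathcal L_k(w^*)-\mathcal L_k(w_k)\le k\le K.$$
Thus $\|\Lambda_k^{1/2}(w^*-w_k)\|_1\le\sqrt{qK}=\beta$. This means that $w^*$ lies in the convex hull of the $2q$ probes.

**Step 3: Regret of the two rules.** Put $u=u_{w_k}$ and $u'=u_{v_k}$. Because the rules are greedy, every probe $v$ satisfies
$$\langle w_k,x^v\rangle\le0\le\langle v,x^v\rangle.$$

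The map $w\mapsto\frac1n\sum_iG_w(z^i,u(z^i))$ is convex, and its value at a probe $v$ is $\langle v,x^v\rangle$. By Step 2,
$$\hat R(u)\le\max_v\langle v,x^v\rangle\le\max_v\langle v-w_k,x^v\rangle\le\beta\tau_k.$$

Both rules are embedded on the same batch, so
$$\langle w^*,x_k\rangle=\hat R(u)-\hat R(u'). \tag{15}$$
Since $\|v_k-w^*\|_{\Lambda_k}\le2\beta$, it follows that
$$\hat R(u')\le\beta\tau_k+\langle v_k-w^*,x_k\rangle\le3\beta\tau_k.$$

As $\lambda\le\frac12$, the bound (8) gives $R_j\le2\hat R+4\alpha$ for these two rules. Hence
$$R_j(u)\le2\beta\tau_k+4\alpha,\qquad R_j(u')\le6\beta\tau_k+4\alpha. \tag{16}$$

**Step 4: Closing the induction.** Suppose that the stage does not end in round $k$. Then $\tau_k>\eta_j\ge14\alpha$, and $D_j\le E_j\le10\beta C\tau_k$. Combining (8), (9), (15) and (16),
$$
\begin{aligned}
|y_k-\langle w^*,x_k\rangle|
&\le2\lambda\big(R_j(u)+R_j(u')\big)+2\lambda D_j+6\alpha\\
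&\le\lambda\beta(16+20C)\tau_k+(6+16\lambda)\alpha\\
&\le\tfrac12\tau_k+7\alpha\le\tau_k .
\end{aligned}
$$
This proves (14) for round $k$.

In the last round, $\tau_k\le\eta_j$, and (16) gives
$$R_j(u)\le2\beta\eta_j+4\alpha\le\frac{E_j}{5C}+\frac{E_j}{35C}\le\frac{E_j}{4C}.\qquad∎$$
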